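# Regret Based Dynamics: Which Games and Which Discount Factors?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret based dynamics with fading memory and inertia are known to reach a pure Nash equilibrium in weakly acyclic games without ties, whatever the discount factor. We determine the games and discount factors for which these dynamics converge. The answer is the same for every algorithm in the class. Some discount factor works if and only if the game is "regret acyclic," a property strictly weaker than weak acyclicity, and then all discount factors close enough to one work. Otherwise the dependence on the discount factor is irregular. In a two player game, lengthening the memory can destroy convergence. In a three player game, the dynamics converge at all but countably many discount factors above 1/2 and yet fail at infinitely many, including the reciprocal of the golden ratio. Finally, the memory needed for convergence is not bounded by any computable function of the game, and regret acyclicity is undecidable.

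**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Learning in games; Regret matching; Fading memory; Weak acyclicity; Pisot numbers

## 1. INTRODUCTION

Marden, Arslan and Shamma [12] added fading memory and inertia to regret matching [9]. They obtained a class of algorithms that converge almost surely to a pure Nash equilibrium in every weakly acyclic game without ties. Their proof waits until the players have nearly forgotten the past and then lets one player take a better reply. Consequently, the value of the discount factor does not affect their conclusion.

A player with memory, however, can choose an action that was good earlier and is bad now. Such moves may lead out of a set of profiles that no better reply can leave. This raises the question of what the memory is good for: which further games does it solve, and how much memory do they require?

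For memoryless dynamics, the solvable games can be read off a finite graph. Inertial better reply dynamics solve exactly the games that are weakly acyclic with simultaneous moves allowed, and Yongacoglu et al. [14] identified the corresponding class for satisficing dynamics. For regret matching, recent work treats potential games [1, 5]. Other uncoupled rules, which observe the opponents' actions, find a pure equilibrium whenever one exists [10]. We know of no necessary and sufficient condition for the dynamics of [12].

We give such a condition, by an elementary extension of the argument in [12]. We then show that the set of successful discount factors need not be an interval, can have arithmetic exceptions, and can lie uncomputably close to one. The last result implies that no algorithmic test on the payoff table can replace the condition.

The closest undecidability results we know concern reachability for the continuous time replicator dynamics [2] and best response dynamics under asynchrony [6]. Here play is synchronous and random, the past is forgotten geometrically, and the property in question is convergence from every initial state.

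Section 2 defines regret acyclic games and Section 3 recalls the dynamics. Section 4 states the characterization, Section 5 treats the discount factor, and Section 6 concludes. The proofs of the theorems are in the Appendix.

### Notation

- $|x|$ is the maximum norm of a vector $x$.
- For $\rho\in(0,1)$, the discount factor is $\lambda:=1-\rho$, and $\beta:=1/\lambda$.

## 2. SETUP

### 2.1 Finite Strategic-Form Games

A game $G$ has players $i=1,\dots,n$, finite action sets $Y_i$ with at least two elements, and utilities $U_i$ on $Y=\prod_iY_i$. The *regret vector* $r(y)$ of a profile $y$ has entries
$$r_i^a(y):=U_i(a,y_{-i})-U_i(y),\qquad a\in Y_i .$$
The game has *no ties* if $r_i^a(y)\ne0$ whenever $a\neq y_i$. This is Assumption 4.2 of [12]. We need only the following consequence of it.

**ASSUMPTION 2.1.** *Every pure Nash equilibrium of $G$ is strict.*

From now on, "equilibrium" means pure Nash equilibrium.

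### 2.2 Weakly Acyclic Games

A *better reply* is a unilateral change of action that strictly benefits the player who makes it. A game is *weakly acyclic* [15] if a sequence of better replies leads from each profile to an equilibrium.

### 2.3 Regret Acyclic Games

Take profiles $y^0,\dots,y^L$, with repetitions allowed, and positive weights $t_0,\dots,t_{L-1}$. Put
$$x(\ell):=\sum_{j<\ell}t_j\,r(y^j).$$
We call this a *regret path* if, whenever a player $i$ switches to a new action $a=y_i^\ell\ne y_i^{\ell-1}$, we have $x_i^a(\ell)>0$. A game is *regret acyclic* if a regret path leads from each profile to an equilibrium.

## 3. REGRET BASED DYNAMICS WITH FADING MEMORY AND INERTIA

In the dynamics of [12], the discounted regrets evolve as
$$R(k+1)=\lambda R(k)+\rho\,r(y(k)).\tag{1}$$
At step $k>1$ the players act independently. Player $i$ repeats $y_i(k-1)$ with probability $1-\alpha_i(k)$ and otherwise samples from a distribution $RB_i(R_i(k))$.

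**ASSUMPTION 3.1.** *For some $\varepsilon>0$, all $\alpha_i(k)$ lie in $[\varepsilon,1-\varepsilon]$. On the vectors $x$ with a positive entry, $RB_i$ is continuous and $RB_i^a(x)>0$ exactly when $x^a>0$. At all other vectors, $RB_i(x)$ is uniform.*

We say that the dynamics *converge* if, from every initial state $(R(1),y(1))$, the sequence $y(k)$ is almost surely eventually constant at an equilibrium. In [12], $R(1)=0$; Remark 5.3 addresses that convention.

A *$\rho$-path* is a regret path with weights
$$t_0=1,\qquad t_j=(\beta-1)\beta^{j-1}\quad(j\geq1).$$
Its *normalized regrets* $\beta^{1-\ell}x(\ell)$, $\ell\ge1$, start at $r(y^0)$ and obey (1). They are the regrets of players who spent an infinite past at $y^0$ and then followed the path. Define
$$S(G):=\{\rho\in(0,1):\text{a $\rho$-path leads from each profile to an equilibrium}\}.$$

## 4. A NECESSARY AND SUFFICIENT CONDITION

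**THEOREM 4.1.** *Let Assumptions 2.1 and 3.1 hold.*

1. *If $\rho\in S(G)$, the dynamics converge. If $\rho\notin S(G)$, there is an initial state from which, almost surely, no equilibrium is ever played.*
2. *The set $S(G)$ is open. It is nonempty if and only if $G$ is regret acyclic, and in that case it contains an interval $(0,\rho_0)$.*

The proof is in Appendix A. Thus the choice of $RB_i$ and of the inertia has no bearing on whether the dynamics converge. Moreover, if one discount factor works, every sufficiently long memory works. For weakly acyclic games, Claim A.2 gives $S(G)=(0,1)$, which recovers the theorem of [12] for $\rho<1$.

## 5. DEPENDENCE ON THE DISCOUNT FACTOR

### 5.1 A Two Player Example

| | L | R | E |
|---|---|---|---|
| **1** | 1, 5 | 3, 1 | 0, 0 |
| **2** | 7, 1 | 2, 2 | 1, 0 |
| **3** | 6, 2 | 1, 0 | 2, 1 |
| **4** | 0, 0 | 0, 1 | 3, 2 |

*Figure 1: A regret acyclic game that is not weakly acyclic.*

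The game in Figure 1 has no ties, and its only equilibrium is 4E. The set $C=\{\mathrm{1L,2L,3L,1R,2R}\}$ is closed under better replies, even simultaneous ones. Better replies lead from each profile in $C$ to 1L, and from each profile outside $C$ to 4E.

Start a $\rho$-path at 1L and play 2L for $j$ steps. The normalized regrets for row 3 and column R are then $6\lambda^j-1$ and $1-5\lambda^j$. If $1/6<\lambda^j<1/5$, the players can move to 3R and leave $C$. Hence $S(G)$ contains $(4/5,5/6)$, as well as all small $\rho$.

Now let $\rho\in[0.6,0.7]$. Row 4 and column E have negative regret throughout $C$, so a $\rho$-path from 1L can leave $C$ only at 3R. By Claim A.1, this requires positive regrets for both row 3 and column R. Let $\phi_1,\phi_2,\phi_3$ be the fractions of past weight on 1L, on 2L, and on the rest of $C$. Positivity of the two regrets and of their sum gives
$$4\phi_1<\phi_2<5\phi_1,\qquad \phi_3<\phi_1 .$$
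So $\phi_3<\phi_1<1/5$. Each of the last two steps carries a fraction at least $\rho\lambda\ge0.21$, so both were 2L. Then $\phi_2\ge1-\lambda^2\ge0.84$ and $5\phi_1\le0.8$, a contradiction.

The dynamics therefore converge at discount factor $0.18$, fail at every discount factor in $[0.3,0.4]$, and converge again near one.

### 5.2 Exceptional Discount Factors

A *Pisot number* is a real algebraic integer greater than one whose other conjugates have modulus less than one. There are countably many.

**THEOREM 5.1.** *There is a three player game with rational payoffs and a unique equilibrium, which is strict, such that for $\rho<1/2$:*

1. *the dynamics converge if $\beta=1/(1-\rho)$ is not a Pisot number;*
2. *they do not converge if $\beta^m=\beta^{m-1}+\dots+\beta+1$ for some $m\ge2$.*

In this game the values $\rho<1/2$ that fail form a countably infinite set. The case $m=2$ is the discount factor $(\sqrt5-1)/2$.

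### 5.3 The Length of the Memory

Theorem 4.1 gives no estimate of $\rho_0$. The next result shows that no computable estimate exists.

**THEOREM 5.2.** *From a two-counter machine $M$ one can compute a three player game $G_M$ with rational payoffs and a unique equilibrium, which is strict, such that:*

1. *if $M$ does not halt, then $S(G_M)=\emptyset$;*
2. *if $M$ halts after $H$ steps, then $\emptyset\neq S(G_M)\subset(0,2^{2-H}]$.*

*The same holds with four player games that have no ties.*

It is undecidable whether a two-counter machine started with zero counters halts [13]. Hence regret acyclicity is undecidable, even under the no-ties assumption of [12]. Also, there is no computable positive function $f$ such that each regret acyclic game $G$ has a successful parameter $\rho\geq f(G)$. Such a function would bound $H$ and decide halting.

**REMARK 5.3.** These failures do not rely on artificial initial regrets. At each $\rho$ excluded by Theorem 5.1 or 5.2, the dynamics started from $R(1)=0$ and a suitable profile never reach the equilibrium with positive probability.

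Both theorems rest on a construction, given in Appendix B, in which the signs of the players' regrets enforce linear equations on the history of play. Appendices C and D complete the proofs.

## 6. CONCLUSIONS

A sufficiently long fading memory solves exactly the regret acyclic games. In a weakly acyclic game a designer may pick any discount factor, whereas in the larger class the choice matters and admits no computable bound. We do not know whether regret acyclicity is decidable for two players, or whether $\rho\in S(G)$ is decidable for given rational $\rho$ and $G$.

# APPENDIX

## A. PROOF OF THEOREM 4.1

Claims A.1 and A.3 adapt Claims A.1–A.4 of [12].

**CLAIM A.1.** *In the dynamics, a player with positive regret for his current action has this property at all later steps. On a regret path, a player has this property from his first switch onward.*

PROOF. Since $r_i^{y_i}(y)=0$, playing an action preserves the sign of its regret. The player then either repeats it or switches to an action with positive regret. □

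**CLAIM A.2.** *Reachability by $\rho$-paths is transitive and includes better replies. The same is true for regret paths.*

PROOF. A better reply is a $\rho$-path with $L=1$. To join two $\rho$-paths at $y$, insert $N$ repetitions of $y$. As $N\to\infty$, the normalized regrets along the second path tend to their original values, so its finitely many strict inequalities hold for large $N$. To join two regret paths, multiply the weights of the second by a large constant. □

**CLAIM A.3.** *If $\rho\in S(G)$, the dynamics converge.*

PROOF. Let $D:=\max_y|r(y)|$. By (1), $|R(k)|\le D+1$ from some step on. Fix a $\rho$-path from each profile to an equilibrium. Choose $\delta>0$ such that all nonzero $|r_i^a(y)|$, and all normalized regrets required to be positive on these paths, are at least $2\delta$. Choose $N$ with $\lambda^N(2D+1)\le\delta$.

To *hold* $y$ means to play it $N$ times in a row, after which $|R-r(y)|\le\delta$. A player repeats his action with probability at least $\varepsilon$. By compactness, he chooses a given action of regret at least $\delta$ with probability bounded away from zero.

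Consider the following course of play. Hold the current profile, and follow its path to an equilibrium $y^*$. Every switch on the way has regret at least $\delta$, since (1) contracts the initial error.

Next, treat each player $i$ in turn while the others repeat their actions. Hold $y^*$. By strictness, his regrets for actions other than $y_i^*$ are now negative. If his regret for $y_i^*$ is positive, pass to the next player. Otherwise $RB_i$ is uniform. Let him switch to some $a\neq y_i^*$, hold $(a,y^*_{-i})$, and let him return to $y^*_i$, whose regret is now at least $\delta$.

Finally, hold $y^*$ once more. Each player now has positive regret for $y_i^*$ and for no other action, so $y^*$ is played forever. This course of play has bounded length, and its conditional probability is bounded away from zero uniformly over the past. Absorption is therefore almost sure. □

**CLAIM A.4.** *If $\rho\notin S(G)$, then from some initial state no equilibrium is ever played.*

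PROOF. By Claim A.2, reachability by $\rho$-paths has a closed communicating class $C$ containing no equilibrium. Take a $\rho$-path in $C$ that visits all of $C$. Let $I$ be the set of players whose action is constant on $C$. Since $C$ is closed under better replies, $r_i(y)\le0$ for $i\in I$ and $y\in C$.

Start the dynamics from the final profile and normalized regrets of this path, except that each player in $I$ is given regret $1$ for his own action. As long as play remains in $C$, these players have no other positive regret and do not move. Every other player has already switched, so by Claim A.1 he only chooses actions of positive regret. By induction, play extends the $\rho$-path and remains in $C$. □

**FINAL STEP: The structure of $S(G)$.**

Membership in $S(G)$ is witnessed by finitely many strict inequalities that are continuous in $\rho$, so $S(G)$ is open. If it is nonempty, $G$ is regret acyclic by definition.

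Conversely, take a regret path, scaled so that $t_0=1$. Let $\beta^{N_j}$ be the largest integer power of $\beta$ not exceeding $t_0+\dots+t_j$. For $1\le j<L$, replace $y^j$ by $N_j-N_{j-1}$ repetitions. Under the weights of a $\rho$-path, this block has weight $\beta^{N_j}-\beta^{N_{j-1}}$, which tends to $t_j$ as $\rho\to0$. So the new sequence is a $\rho$-path for all small $\rho$. Applying this to one path from each profile gives $(0,\rho_0)\subset S(G)$. □

## B. ENFORCING LINEAR EQUATIONS WITH REGRETS

A *guarded system of width $q$* consists of the following rational data:

- an initial point $X^0\in\mathbf R^d$ and a finite set $T$ of transitions;
- for each $\tau\in T$, a vector $v_\tau$ and an affine *guard* $F_\tau:\mathbf R^d\to\mathbf R^q$ that is constant in the direction $v_\tau$;
- an affine *target* $F_h:\mathbf R^d\to\mathbf R^q$.

We write $F'_\sigma$ for the linear part of $F_\sigma$. An *$\eta$-run* is a sequence of transitions $\tau_0,\dots,\tau_{m-1}$ with durations $s_k>0$ such that, with $X^{k+1}=X^k+s_kv_{\tau_k}$,
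$$|F_{\tau_k}(X^k)|\le\eta\quad(k<m),\qquad |F_h(X^m)|\le\eta .$$

**CLAIM B.1.** *From a guarded system of width $q\ge2$ and a rational $\eta>0$, one can compute a rational game $G$ with $n=q+1$ players, a profile $\mathbf o$, and a number $\eta'>0$ with the following properties.*

1. *$G$ has a unique equilibrium, which is strict. If $F'_\sigma v_\tau\neq0$ for all distinct $\sigma\in T\cup\{h\}$ and $\tau\in T$, then $G$ has no ties.*
2. *If the system has an $\eta'$-run, $G$ is regret acyclic. If that run has durations $s_k=(\beta-1)\beta^k$, then $\rho\in S(G)$.*
3. *Suppose a regret path leads from $\mathbf o$ to the equilibrium, with $t_1\ge(\beta-1)t_0$ and $t_{j+1}=\beta t_j$ for $j\geq1$. Then the system has an $\eta$-run whose durations form a subsequence of $c,c\beta,c\beta^2,\dots$ for some $c\ge\beta-1$.*

PROOF. *Construction.* Choose rational vectors $\nu_1,\dots,\nu_n$ that span $\mathbf R^q$, sum to zero, and are orthogonal to none of the nonzero vectors $F'_\sigma v_\tau$. There is a computable $C_1$ such that, for $t\ge0$,
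$$\nu_i\cdot z\ge-t\ \text{ for all } i\quad\Longrightarrow\quad|z|\le C_1t,\tag{2}$$
because the hypothesis also gives $\nu_i\cdot z\le(n-1)t$. Let $C_0:=\max|\nu_i\cdot F'_\sigma v_\tau|$, and choose a rational $\kappa>0$ with
$$C_1(1+2n+2nC_0)\kappa\le\eta .$$
For $\sigma\in T\cup\{h\}$ and $\tau\in T$, define
$$w_i(\sigma,o):=c_\sigma\big(\kappa+\nu_i\cdot F_\sigma(X^0)\big),\qquad w_i(\sigma,\tau):=c_\sigma\,\nu_i\cdot F'_\sigma v_\tau ,$$
where $c_\sigma\geq 1$ and $c_h=1$. Choose $\kappa$ and the remaining $c_\sigma$ generically. Then all $w_i(\sigma,o)$ are nonzero, and for each $i$ and each second argument the nonzero values of $w_i$ are distinct.

Every player has the action set $T\cup\{o,b,h,g\}$. A bold letter denotes the profile in which everyone plays that action. The payoffs of player $i$ depend on $y_{-i}$ as follows.

- **Case 1: all the others play the same $\tau\in T\cup\{o\}$.** Action $\sigma\in T\cup\{h\}$ pays $w_i(\sigma,\tau)$, and $g$ is the unique worst action. If $\tau\in T$, then $o$ pays at most $-1$ and $b$ is the unique best action. If $\tau=o$, then $o$ pays $0$ and $b$ pays less than $0$.
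- **Case 2: another player plays $g$.** Then $g$ is the unique best action.
- **Case 3: all remaining $y_{-i}$.** The actions in $T\cup\{o,b\}$ have distinct payoffs in $[0,1]$. The best is $o$ if $y_{-i}\in\{o,b\}^{n-1}$, and $b$ otherwise. Action $h$ pays $-K$. Action $g$ pays $-K+1$ if all the others play $h$, and $-K-1$ otherwise.

Here $B\geq1$ bounds the absolute payoffs in Case 1, and $K:=(4n+1)B$. Unspecified values are chosen so as to create no further ties.

*Part 1.* From a profile containing $g$, better replies lead to the strict equilibrium $\mathbf g$. From any other profile they lead to $\mathbf o$, as follows. If some player uses an action in $T\cup\{h\}$, all the others move to $b$, after which he moves to $o$. Once the profile lies in $\{o,b\}^n$, each player at $b$ gains by moving to $o$.

The profile $\mathbf o$ is not an equilibrium, since $\sum_iw_i(h,o)=n\kappa>0$. So $\mathbf g$ is the only one. The statement about ties follows from the generic choices.

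*Part 2.* Choose $\eta'$ so that $|z|\le\eta'$ implies $\kappa+\nu_i\cdot z>0$ for all $i$. Given an $\eta'$-run, play $\mathbf o$ with weight $1$ and then each $\boldsymbol\tau_k$ with weight $s_k$. All realized payoffs are zero. After $k$ transitions, the regret of player $i$ for $\sigma\in T\cup\{h\}$ is
$$c_\sigma\big(\kappa+\nu_i\cdot F_\sigma(X^k)\big).$$
So this is a regret path, and it extends to $\mathbf h$, where $g$ is a better reply. It is a $\rho$-path when $s_k=(\beta-1)\beta^k$. Claim A.2 and Part 1 finish the argument.

*Part 3.* At a profile that contains no $g$ and differs from $\mathbf h$, every player has negative regret for $g$. So the path reaches $\mathbf h$ before anyone plays $g$. Truncate it at its first visit $y^L=\mathbf h$. Call a step $j<L$ a *start* step if $y^j=\mathbf o$, *regular* if $y^j=\boldsymbol\tau$ with $\tau\in T$, and *faulty* otherwise. Let $s$ and $J$ be the total weights of the start steps and the faulty steps.

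We first bound $J$. The sum $\sum_ir_i^h$ equals $n\kappa$ at a start step and $0$ at a regular step. At a faulty step each term is at most $2B$. Moreover, some player who is not playing $h$ is in Case 3, and his term is at most $-K$. Indeed, if the profile contains $h$, any player not playing $h$ will do. If it does not, and all $n\geq3$ players were in Case 1, the step would not be faulty.

All regrets for $h$ are positive at step $L$, by Claim A.1. Hence $(K-2nB)J<n\kappa s$, which gives
$$(K+B)J\le2n\kappa s.\tag{3}$$
Also, at a faulty step every action other than $g$ has regret at most $K+B$.

Let $\ell$ be the last start step, and let $W$ be the total weight of the regular steps before it. If $W>0$, player 1 has switched, so his regret for $o$ is positive at step $\ell$. That regret is at most $-W+(K+B)J$. In all cases, then,
$$W\le2n\kappa s.\tag{4}$$

List the regular steps after $\ell$, give step $j$ the duration $t_j/s$, and let $X^0,X^1,\dots$ be the resulting points. Consider one of these steps, or step $L$. Let $\sigma$ be the common action there, and let $k$ be the number of listed steps before it. Every player has switched, so for all $i$,
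$$0<s\,c_\sigma\big(\kappa+\nu_i\cdot F_\sigma(X^k)\big)+c_\sigma C_0W+(K+B)J .$$
By (2), (3), (4) and $c_\sigma\ge1$, we get $|F_\sigma(X^k)|\le\eta$. The list is therefore an $\eta$-run. Its durations have the stated form with $c=t_{\ell+1}/s$, since
$$t_{\ell+1}\ge(\beta-1)(t_0+\dots+t_\ell)\ge(\beta-1)s.\qquad□$$

Part 3 applies to every $\rho$-path from $\mathbf o$ to $\mathbf g$. It also yields Remark 5.3. Each system below has a transition $\tau$ with $F_\tau(X^0)=0$. From $R(1)=0$ and $y(1)=\mathbf o$, all players switch to $\tau$ at step 2 with positive probability. By Claim A.1, play is then a regret path with weights $1,\beta,\beta^2,\dots$, to which Part 3 applies as well.

## C. PROOF OF THEOREM 5.1

Let $P(\beta)$ be the set of finite sums $\sum_{k\ge0} d_k\beta^k$ with $d_k\in\{-1,0,1\}$. Feng [8], settling a problem that goes back to [7], proved that for $1<\beta<2$ the set $P(\beta)$ is dense in $\mathbf R$ if and only if $\beta$ is not a Pisot number. The next fact is known [4]; we include its short proof.

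**CLAIM C.1.** *If $\beta^m=\beta^{m-1}+\dots+1$ with $m\geq2$, every nonzero element of $P(\beta)$ has absolute value at least $1/\beta$.*

PROOF. Let $\gamma_k:=\beta^{-1}+\dots+\beta^{-k}$, so that $\gamma_0=0$, $\gamma_m=1$ and $\beta\gamma_k=1+\gamma_{k-1}$. Since $\beta$ is at least the golden ratio, $1+1/\beta\ge1/(\beta-1)$. It follows that
$$\{\pm\gamma_0,\dots,\pm\gamma_m\}\cup\{x:|x|\ge1/(\beta-1)\}$$
is invariant under each map $x\mapsto\beta x+d$ with $d\in\{-1,0,1\}$. This set contains $0$, and hence all of $P(\beta)$. □

**FINAL STEP: The game.**

Apply Claim B.1 with $\eta=1/10$ to the system on $\mathbf R$ given by
$$X^0=0,\quad T=\{-1,0,1\},\quad v_\tau=\tau,\quad F_\tau\equiv0,\quad F_h(X)=(X-\tfrac14,\,0).$$
If $\beta<2$ is not a Pisot number, $(\beta-1)P(\beta)$ contains a point within $\eta'$ of $1/4$. Part 2 gives $\rho\in S(G)$.

If $\beta$ is as in Claim C.1 and $\rho\in S(G)$, Part 3 gives a point of $cP(\beta)$ in $[0.15,0.35]$. But a nonzero point of $cP(\beta)$ has absolute value at least
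$$(\beta-1)/\beta\ge(3-\sqrt5)/2>0.38,$$
a contradiction. □

## D. PROOF OF THEOREM 5.2

We turn $M$ into a program that tolerates small errors, and the program into a guarded system of width two. Simulating machines by piecewise constant motion goes back to [3], and undecidability with imprecise guards to [11].

In one step, $M$ reads its state and which of its counters are zero. It then changes state and adds $\delta_j\in\{-1,0,1\}$ to counter $j$, keeping it nonnegative.

Our program is a finite directed graph of instructions, without self-loops. It acts on a vector $\xi$ of real registers $u,a_1,a_2,u',a_1',a_2',w$. Initially $u=1$ and the others are zero. There are four kinds of instruction:

- *skip* does nothing;
- *guess* changes one register arbitrarily;
- *raise* adds an arbitrary nonnegative amount to one register;
- *test* $\psi$, for a linear form $\psi$, can be passed only if $|\psi(\xi)|\le\eta$.

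An *$\eta$-execution* is a walk obeying these rules, from an initial skip with no incoming arcs to a final skip with no outgoing arcs.

The assignment $\xi_j:=\psi$ stands for "guess $\xi_j$; test $\xi_j-\psi$." The assertion $\psi\geq0$ stands for "guess $w$; test $w$; raise $w$; test $w-\psi$." It can be passed without error if $\psi\ge0$, and cannot be passed if $\psi<-2\eta$.

For each nonhalting state of $M$, the program branches over the four possible patterns of zero counters. It asserts $u-2a_j\ge0$ if counter $j$ is claimed to be zero, and $2a_j-u\geq0$ otherwise. It then performs
$$u':=2u,\qquad a_j':=2(a_j+\delta_ju)\quad(j=1,2),$$
followed by $u:=u'$ and $a_j:=a_j'$, and goes to the next state. The halting state leads to the final skip.

**CLAIM D.1.** *If $M$ halts, there is a $0$-execution. If there is an $\eta$-execution with $\eta\le1/20$, then $M$ halts, say after $H$ steps, and the execution ends with $u\ge2^{H-1}$.*

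PROOF. The first statement follows by simulating $M$ exactly. For the second, suppose the first $k$ branches were correct. Fix a counter, and let $A_k\le k$ be its value after $k$ steps. Write $u_k$ and $a_k$ for the corresponding register values, and put $E_k:=a_k-A_ku_k$.

Each simulated step introduces an error of at most $2\eta$ in $u$ and in $a$. Thus $u_k\ge(1-2\eta)2^k$, and $|E_j|\le2|E_{j-1}|+2\eta(j+1)$ for $j\le k$. Therefore
$$|E_k|\le2^k\cdot2\eta\sum_{j\ge1}(j+1)2^{-j}=6\eta\,2^k .$$
The number $2a_k-u_k=(2A_k-1)u_k+2E_k$ thus has the sign of $2A_k-1$, and its absolute value is at least $(1-14\eta)2^k>2\eta$. So the next branch is correct too, and the claim follows by induction. □

We now draw the program in $\mathbf R^3$. Number the instructions $e=1,2,\dots$. Represent $e$ by a nondegenerate directed segment from $p_e$ to $q_e$ in the plane $\Pi_e=\{z_3=e\}$. Represent each arc $(e,f)$ by a segment from $q_e$ to $p_f$, called a *wire*. We require:

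- **(G1)** The lines of two distinct segments meet only at a common endpoint of the segments, if at all.
- **(G2)** If the lines of two distinct wires meet $\Pi_e$ at points that differ by a multiple of $q_e-p_e$, then both wires are attached to $e$.

These conditions hold for generic horizontal coordinates. Two wires are generically skew if they share no endpoint, and noncollinear otherwise. A wire attached to $e$ meets $\Pi_e$ only at its endpoint. For a wire not attached to $e$, its line's intersection with $\Pi_e$ can be moved freely by moving either endpoint, and one of these endpoints is not on any given second wire. Suitable rational coordinates can therefore be found by search.

The guarded system has state $(z,\xi)$. Initially $z$ is the tail of the initial instruction. Each segment has a transition that moves $z$ with velocity equal to its head minus its tail. Its guard is as follows:

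- for a test instruction $e$, the guard is $(z_3-e,\ \psi_e(\xi))$;
- for any other segment, the guard is a pair of affine forms defining its line.

A raise instruction also has a transition that increases its register at unit speed, and a guess has one for each direction. These use the guard of their segment. The target is the guard of the final instruction. Every $0$-execution yields a $0$-run.

**CLAIM D.2.** *For a computable $\eta\in(0,1/20]$, every $\eta$-run yields an $\eta$-execution. Moreover, if $H$ is the halting time of $M$, some transition of the run satisfies*
$$s_k\le2,\qquad 1+\sum_{j<k}s_j\ge2^{H-1}.\tag{5}$$

PROOF. Here "near" means within $C\eta$, where $C$ can be computed from the finitely many rational lines and planes. We take $\eta$ small enough for the finitely many separations used below.

Split the run into *visits*, which are maximal blocks of transitions belonging to one segment. Count the initial point as part of a visit to the initial instruction, and the final point as part of a visit to the final instruction. The guard of a segment holds throughout a visit to it, including both ends. Instructions have different heights, so two consecutive visits cannot both be to instructions.

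A visit to a test $e$ therefore lies between visits to two wires. It begins and ends near the points where their lines meet $\Pi_e$, and it moves $z$ parallel to $q_e-p_e$. By (G2) there are two possibilities:

- Both wires are attached to $e$. Then $z$ stays near the line of $e$.
- They are the same wire, not attached to $e$. Then $z$ stays near the line of that wire, and neither $z_3$ nor $\xi$ changes. We merge the three visits into one visit to the wire.

After these mergers, $z$ is always near the line of the segment being visited. By (G1), each change of visit occurs near a common endpoint of the two segments. A visit cannot lead from the head of its segment to the tail. This is because the height is monotone during a visit to a wire, and the position along the segment is monotone during a visit to an instruction.

So every visit but the last either ends near the endpoint where it began or traverses its segment from tail to head. The traversals form a walk from the initial instruction to the final one.

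Registers change only during visits to a guess or raise instruction $e$. Such visits occur after the walk arrives at $p_e$ and before it next traverses a wire, and their combined effect is one that $e$ permits. When a test is traversed, its guard gives $|\psi_e(\xi)|\le\eta$. The walk is thus an $\eta$-execution.

Take a transition of the last wire during its final traversal. The height changes in this traversal by at most the height difference of the wire plus $2C\eta$, so the transition has duration at most $2$. By Claim D.1, $u$ has already gone from $1$ to at least $2^{H-1}$, at speed at most one. This gives (5). □

**FINAL STEP: The games $G_M$.**

Apply Claim B.1 to this system, with $\eta$ from Claim D.2. If $M$ halts, there is a $0$-run, so $G_M$ is regret acyclic and $S(G_M)\ne\emptyset$.

Conversely, let $\rho\in S(G_M)$. Part 3 of Claim B.1 gives an $\eta$-run, so $M$ halts. The durations are a subsequence of $c,c\beta,\dots$ with $c\geq\beta-1$, and hence
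$$s_k\ge(\beta-1)\Big(1+\sum_{j<k}s_j\Big).$$
Together with (5), this gives $\rho\le\beta-1\le2^{2-H}$.

It remains to remove ties by adding a fourth player. Replace each transition by three copies, and add a coordinate recording the total duration of each copy. Append to each guard, and to the target, one linear form in the new coordinates. In the guard of a copy $\sigma$, the coefficients on the triple containing $\sigma$ are $0$ for $\sigma$ and $1,-1$ for the other two. On all other triples, and on every triple for the target, they are $1,1,-2$.

The new system has width three and satisfies $F'_\sigma v_\tau\ne0$ whenever $\sigma\neq\tau$. Each of its $\eta$-runs projects to an $\eta$-run of the old system with the same durations. In the other direction, the coefficients sum to zero on each triple. So a $0$-run of the old system lifts to an $\eta'$-run, for any $\eta'>0$, by cycling through the three copies in sufficiently short equal steps.

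The preceding argument therefore applies unchanged, and Claim B.1 now gives a four player game with no ties. □
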